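# Exact Barrier Functions for Lipschitz Programs with Nondifferentiable Equality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a Lipschitz program has nondifferentiable equality constraints, the usual exact penalty and barrier functions can have Clarke stationary points that are not KKT points. This paper has two aims: to remove these points, and to determine the cost of doing so.

Under a compactness assumption and a uniform version of the constraint qualification of Di Pillo and Facchinei, we construct a locally Lipschitz barrier function that has the same local and global minimizers as the program and has only KKT points as stationary points. With one auxiliary variable, their original assumptions (for the Euclidean norm) suffice. Each value is computed from finitely many values of the problem functions. Their number can be made to grow arbitrarily slowly as the infeasibility, or the auxiliary variable, tends to zero.

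Some growth is necessary. Let $n\ge4$ and consider the constraints $\|x\|^2\le1$, $x_n=|x_1|$. Take any deterministic exact penalty scheme that agrees with the objective on the feasible set and uses at most $k$ objective values per point. For some 2-Lipschitz objective it has a stationary point with KKT residual at least a constant times $k^{-2/(n-3)}$. For such schemes, residual $\sigma$ costs $\sigma^{-\Theta(n)}$ values per point as $\sigma\downarrow0$.

**Key Words.** Nonsmooth optimization, Equality constraints, Exact penalty functions, Barrier functions, Lower bounds.

**AMS Classification.** 90C30, 49J52, 65K05.

## 1. Introduction

An exact penalty function replaces a constrained program by one unconstrained problem. General-purpose methods for Lipschitz functions guarantee only Clarke stationarity. A correspondence between minimizers is therefore not enough: the stationary points of the penalty function should also be Karush–Kuhn–Tucker (KKT) points of the program.

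Di Pillo and Facchinei [4] introduced a barrier function that is exact for Lipschitz programs under mild assumptions. Their result on stationary points [4, Proposition 15] and all their convergence theorems, however, require continuously differentiable equality constraints. They noted the difficulty of removing this hypothesis, referring to an example of Polak, Mayne, and Wardi [12] in which nonsmooth equalities create false stationary points. At a kink of $h$, the generalized gradient of $f+|h|/\varepsilon$ mixes multipliers of opposite signs.

The later work known to us goes around this difficulty. Smoothing methods use a sequence of problems [15]. The Goldstein-type analysis of [8] treats inequalities. The results of [6] and [11] concern directional notions of stationarity, which are stronger than Clarke's. We ask whether a *single* exact function, computed from values of the data, can be free of false Clarke stationary points.

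In the first part of the paper we show that it can (Theorems 7 and 8). The construction switches the penalty off near those feasible points where samples of the data exclude approximate KKT points. The switch varies so slowly along the feasible set that it creates no stationary points of its own. As a consequence, the basic algorithm model of [4] extends to nondifferentiable equalities (Theorem 13).

In the second part we show that no bounded number of samples is enough (Theorem 10). This holds for one equality with two linear pieces, even if the penalty function is designed for that constraint. In particular, eliminating a variable does not help. For schemes that sample locally, auxiliary variables do not help either (Theorem 12). By contrast, one sample is enough when the equalities are smooth [4].

Several ingredients come from elsewhere. Tolerating infeasibility away from stationary points is the idea of the trust cylinders of [1], for smooth problems. Smoothing at a scale tied to the distance from a closed set goes back to Whitney [14]. Using a smoothing parameter as an auxiliary variable is due to Huyer and Neumaier [9]. The lower bounds use adversary arguments, McShane's extension formula [10], and Ramsey's theorem [13]. The known lower bounds for deterministic nonsmooth optimization [5], [7] concern the search for a stationary point. They hold without constraints, where the cost studied here is one evaluation.

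We count only evaluations of the data, and we do not propose the new functions for computation in high dimension. Corollary 11 shows that, for deterministic schemes in the original variables, a cost exponential in $n$ is unavoidable.

Section 2 gives the definitions and Section 3 discusses the assumptions. Sections 4 and 5 contain the two constructions. Section 6 proves the lower bounds, and Section 7 treats the algorithm model.

Norms are Euclidean, $B$ is the closed unit ball, $v'$ is the transpose of $v$, and $v_+$ is its positive part. We write $\partial$ for Clarke's generalized gradient and $\phi^\circ(x;d)$ for the generalized directional derivative. A point is *stationary* for $\phi$ if $0\in\partial\phi(x)$. The sum, chain, and maximum rules and the upper semicontinuity of $\partial\phi$ are used as in [3, Chapter 2].

## 2. Problem Formulation and Definitions

Consider the program
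$$
\text{(P)}\qquad \min f(x),\qquad g(x)\le0,\quad h(x)=0,
$$
where $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$, and $h:\mathbb R^n\to\mathbb R^p$ are locally Lipschitz. Fix $\alpha>0$ and put
$$
c=(g,h),\qquad r=\|(g_+,h)\|,\qquad \mathcal F=\{r=0\},\qquad \mathcal N=\{r<\alpha\}.
$$
We suppose that $\mathcal N$ is nonempty. The barrier function of [4], for the Euclidean norm, is
$$
Z(x;\varepsilon)=f(x)+\frac1\varepsilon\,\frac{r(x)}{\alpha-r(x)},\qquad x\in\mathcal N.
$$
At an infeasible point $y$, the chain rule gives
$$
\partial r(y)=\partial(u'c)(y)\quad\text{for}\quad u=u(y):=(g_+(y),h(y))/r(y). \tag{1}
$$

A *multiplier* at $x\in\mathcal F$ is a vector $u=(\lambda,\mu)$ with $\lambda\ge0$ and $\lambda'g(x)=0$. A feasible point $x$ is:

- a *$\sigma$-KKT point* if $\operatorname{dist}(0,\partial(f+u'c)(x))\le\sigma$ for some multiplier $u$;
- a *KKT point* if this holds with $\sigma=0$;
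- a *Fritz John (FJ) point* if $0\in\partial(u'c)(x)$ for some multiplier $u\ne0$.

An *infeasible stationary point* is a point $x\notin\mathcal F$ with $0\in\partial r(x)$.

In [4] the KKT and FJ conditions are written with sums of the individual generalized gradients, which makes them weaker. Our positive results give the stronger conditions, and our counterexamples violate the weaker ones.

**Definition 1.** A locally Lipschitz function on $\mathcal N$ is *exact* if:

(P1) its level sets are compact;

(P2) its local minimizers are precisely the local solutions of (P);

(P3) its global minimizers are precisely the global solutions of (P).

The definition in [4] asks for only one inclusion in (P2).

An *evaluation* returns the values of $f$ and $c$ at one point. A *budget* is any nonincreasing function $\omega:(0,\infty)\to[1,\infty)$ such that $\omega(t)\to\infty$ as $t\downarrow0$.

## 3. The Assumptions

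Condition CQ holds at $\bar x$ if there are no infeasible points $x_l\to\bar x$ with vectors $\xi_l\in\partial r(x_l)$ tending to zero. This is condition CQ$q$ of [4] for $q=2$.

For its uniform version, let
$$
G_\gamma(x)=\operatorname{co}\bigcup\{\partial r(y):\|y-x\|\le\gamma r(x)\}.
$$
Condition UCQ holds at $\bar x$ if, for some $\gamma>0$ and all infeasible $x$ near $\bar x$,
$$
\operatorname{dist}(0,G_\gamma(x))\ge\gamma. \tag{2}
$$

**Assumption A1.** *The set $\mathcal N$ is bounded.*

**Assumption A2.** *Condition CQ holds at every point of $\overline{\mathcal N}$.*

**Assumption A3.** *Condition UCQ holds at every point of $\overline{\mathcal N}$.*

The first two are the assumptions of [4], and A3 implies A2. By the next proposition, A2 implies A3 if there are no FJ points, or if the constraints are continuously differentiable.

**Proposition 1.** *If UCQ fails at $\bar x$, then $\bar x$ is an FJ point or an infeasible stationary point. If, in addition, $c$ is $C^1$ near $\bar x$, then CQ fails at $\bar x$.*

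*Proof.* There are infeasible $x_l\to\bar x$ and $\xi_l\in G_{1/l}(x_l)$ with $\xi_l\to0$. For large $l$, the ball defining $G_{1/l}(x_l)$ consists of infeasible points, and $u(y)-u(x_l)=O(1/l)$ on it. Along a subsequence, $u(x_l)$ tends to a unit vector $\bar u$. By (1), upper semicontinuity, and convexity, $0\in\partial(\bar u'c)(\bar x)$.

If $\bar x$ is feasible, $\bar u$ is a multiplier. Otherwise $\bar u=u(\bar x)$, and so $0\in\partial r(\bar x)$. In the $C^1$ case, $\nabla r(x_l)\to\nabla(\bar u'c)(\bar x)=0$. □

## 4. Construction and Exactness of $W(x;\varepsilon)$

Let $0<\varepsilon\le1/4$. Choose integers $N_j$ and scales $t_j=2^{-j}t_0$, for $j\ge0$, such that
$$
N_0\ge\varepsilon^{-3},\qquad N_j\le N_{j+1}\le N_j+1,\qquad 0<t_0\le\min\{\alpha/4,\,N_0^{-2}\}. \tag{3}
$$
Then $N_j\ge64$ and $N_j^2t_j\le1$ for all $j$. Put $\sigma_j=1/(\varepsilon^2N_j)$, and denote the limits of $N_j$ and $\sigma_j$ by $N_\infty\le\infty$ and $\sigma_\infty\ge0$.

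All estimates are made on a fixed compact set $K$. The letter $C$ denotes constants depending only on $n$, $\alpha$, and Lipschitz constants of the data on a ball containing $K+2\sqrt n\,B$. They do not depend on $\varepsilon$ or on the choices in (3).

We first define models of the data. Let $\varphi$ be a $C^1$ probability density supported in $B$, and let $\varphi_j$ be its rescaling to the ball of radius $t_j/N_j$. Let $[z]_j$ be $z$ rounded down to the grid $(t_j/N_j^2)\mathbb Z^n$. Set $S_0\phi=\phi$ and
$$
S_j\phi(x)=\int\varphi_j(x-z)\,\phi([z]_j)\,dz\qquad(j\ge1).
$$
This is a finite linear combination of values of $\phi$, with weights independent of $\phi$.

Let $S^t\phi$ equal $S_j\phi$ at $t=t_j$, be affine in $t$ between consecutive scales, and equal $\phi$ for $t\le0$ and $t\ge t_0$. For $0<t\le t_1$, let $\varphi^t$ be the corresponding interpolation of the densities $\varphi_j$. Finally, put
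$$
\tilde\phi(x)=(S^{r(x)}\phi)(x).
$$

**Lemma 2.** *Let $\phi$ have Lipschitz constant $L$, and let $t\in[t_{i+1},t_i]$.*

(i) *We have $|S^t\phi-\phi|\le CLt/N_i$. Near $t$, the function $t\mapsto S^t\phi(x)$ has Lipschitz constant $CL/N_i$.*

(ii) *Every element of $\partial S^t\phi(x)$ is within $CL/N_i$ of $\operatorname{co}\partial\phi(x+(t_i/N_i)B)$. If $i\ge1$, then $S^t\phi$ is $C^1$ and*
$$
\|\nabla S^t\phi-\varphi^t*\nabla\phi\|\le CL/N_i .
$$

(iii) *The function $\tilde\phi$ has local Lipschitz constant $CL$, and*
$$
\partial\tilde\phi(x)\subseteq
\begin{cases}
\partial S^t\phi(x)+(CL/N_i)B,& r(x)=t,\\
\partial\phi(x)+(CL/N_\infty)B,& r(x)=0.
\end{cases}
$$

*Proof.* Rounding changes $\phi$ by at most $\sqrt nLt_j/N_j^2$, and $\int\|\nabla\varphi_j\|\le CN_j/t_j$. Hence, for $j\ge1$,
$$
|S_j\phi-\phi|\le CLt_j/N_j,\qquad \|\nabla S_j\phi-\varphi_j*\nabla\phi\|\le CL/N_j.
$$
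Interpolation gives (i) and (ii). In particular, $S^t\phi(x)$ is Lipschitz jointly in $x$ and $t\in\mathbb R$, so $\tilde\phi$ is Lipschitz.

For $y,z$ near $x$, write
$$
\tilde\phi(z)-\tilde\phi(y)=\big[S^{r(y)}\phi(z)-S^{r(y)}\phi(y)\big]+\big[S^{r(z)}\phi(z)-S^{r(y)}\phi(z)\big].
$$
The second bracket is bounded by (i). If $r(x)=t$, the Lipschitz constant of $S^{r(y)}\phi-S^t\phi$ tends to zero as $y\to x$. If $r(x)=0$, the first bracket is bounded by (ii) and the upper semicontinuity of $\partial\phi$. The resulting bounds on $\tilde\phi^\circ(x;\cdot)$ give (iii). □

We next define the switch, in a form that will also serve in Section 5. Let $s\ge0$ be a locally Lipschitz function on a Euclidean space, and let $\mathcal B_j$, $j\ge1$, be closed subsets of that space. Put
$$
\begin{aligned}
\psi_0&=\min\{s,\;2s-t_0/8\},\\
\psi_j&=\min\{s,\;2s-t_j/8,\;4t_j-s/N_j\}-\operatorname{dist}(\cdot,\mathcal B_j)/N_j\quad(j\ge1),\\
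\Psi&=\max\{0,\ \sup\nolimits_{j\ge0}\psi_j\}.
\end{aligned}\tag{4}
$$
Terms with $\mathcal B_j=\varnothing$ are omitted. For $j\ge1$, the inequality $\psi_j(z)\ge0$ implies
$$
t_j/16\le s(z)\le4N_jt_j,\qquad \operatorname{dist}(z,\mathcal B_j)\le4N_jt_j\le4\sqrt{t_j}. \tag{5}
$$
Suppose that $t_i/4\le s(z)\le2t_i$. By (3), the first condition in (5) then gives
$$
-5\le j-i\le4+\log_2N_j\le N_j/4,\qquad N_i/2\le N_j\le2N_i. \tag{6}
$$

**Lemma 3.** *The function $\Psi$ is locally Lipschitz, $0\le\Psi\le s$, and $\Psi=s$ where $s\ge t_0/8$. Moreover:*

(i) *If $s(z)=0$, then either $\Psi$ vanishes near $z$, or $z$ is a limit of points of $\mathcal B_j$ along a sequence $j\to\infty$.*

(ii) *If $t_i/4\le s(z)\le2t_i$ and $s$ has Lipschitz constant $L$ near $z$, then*
$$
\partial\Psi(z)\subseteq[0,2]\,\partial s(z)+2(1+L)N_i^{-1}B.
$$

(iii) *Suppose that $t_j/8\le s(z)\le3t_j$ for every $j$ with $z\in\mathcal B_j$. If $z$ belongs to some $\mathcal B_j$, or if $s(z)\ge t_0/8$, then*
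$$
\partial\Psi(z)\subseteq[1,2]\,\partial s(z)+N_0^{-1}B.
$$

*Proof.* The $\psi_j$ have a common local Lipschitz constant and do not exceed $s$. This gives the first assertions. Part (i) follows from (5), since $\psi_0<0$ near $z$.

Near a point with $s>0$, only finitely many $\psi_j$ can be nonnegative, so the maximum rule applies. The slopes with respect to $s$ in (4) are $0$, $1$, $2$, and $-1/N_j$. Together with (6), this proves (ii).

In case (iii) we have $\Psi(z)=s(z)>0$. If $j\ge1$ is active, then $z\in\mathcal B_j$, and hence $s(z)<4t_j-s(z)/N_j$. Thus only the slopes $1$ and $2$ occur in the active terms near $z$. □

We now specialize (4). Let $s(x)$ be the point of the interval $[\frac34r(x),\frac54r(x)]$ nearest to $\tilde r(x)$. Let $\mathcal B_j$ be the closed set of points $y$ such that $t_j/4\le S_jr(y)\le2t_j$ and
$$
\|\nabla S^t(f+\tau r)(y)\|\le\sigma_j\quad\text{for some }t\in[t_{j+1},t_j],\ \ \tau\in[0,8/(\alpha\varepsilon)]. \tag{7}
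$$
These are the points that look stationary at scale $t_j$. The new barrier function is
$$
W(x;\varepsilon)=\tilde f(x)+\frac1\varepsilon\,\frac{\Psi(x)}{\alpha-\Psi(x)},\qquad x\in\mathcal N. \tag{8}
$$
Where $r<t_0$ we have $\Psi\le\alpha/2$, and elsewhere $\Psi=r$. Hence $W$ is well defined and locally Lipschitz. It equals $f$ on $\mathcal F$ and equals $Z$ where $r\ge t_0$.

**Proposition 4.** *One evaluation determines $W(x;\varepsilon)$ if $r(x)=0$ or $r(x)\ge t_0$. If $t_{i+1}\le r(x)\le t_i$, then $(C_0N_i)^{3n+1}$ evaluations suffice, where $C_0$ is an absolute constant. All of them are made within distance $C\sqrt{r(x)}$ of $x$.*

*Proof.* The first assertion is clear. In the other case, first compute $r(x)$, $\tilde f(x)$, and $s(x)$. By (5) and (6), only $O(\log N_i)$ indices $j$ can contribute to $\Psi(x)$, and for each of them only $\mathcal B_j\cap(x+4N_jt_jB)$ matters. This set is determined by the data on grids $j$ and $j+1$ in a cube with $O(N_j^3)$ grid points per side. Finally, $N_j\le2N_i$ and $N_jt_j\le\sqrt{t_j}\le\sqrt{20r(x)}$. □

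The next result removes the differentiability hypothesis from [4, Proposition 15]. It uses none of Assumptions A1–A3.

**Proposition 5.** *Let $x\in K\cap\mathcal F$ be stationary for $W(\cdot;\varepsilon)$. If $N_\infty\ge C$, then $x$ is a $(1+C\varepsilon)\sigma_\infty$-KKT point. In particular, if $N_j\to\infty$, then $x$ is a KKT point.*

*Proof.* Apply Lemma 3(i). If $\Psi$ vanishes near $x$, then $0\in\partial\tilde f(x)$, and Lemma 2(iii) gives the assertion with the zero multiplier.

Otherwise there are $y_j\in\mathcal B_j$ with $y_j\to x$ along a sequence $j\to\infty$. Let $t$ and $\tau$, which depend on $j$, be as in (7). For large $j$, Lemma 2(i) gives $r\ge t_j/8$ on $y_j+(t_j/N_j)B$. Hence $\|u(z)-u(y_j)\|\le C/N_j$ on this ball.

Put $u_j=\tau u(y_j)$. By (1), (7), and Lemma 2(ii),
$$
\left\|\int\varphi^t(y_j-z)\,\nabla(f+u_j'c)(z)\,dz\right\|\le\sigma_j+\frac{C}{\varepsilon N_j}=(1+C\varepsilon)\sigma_j .
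$$
The vectors $u_j$ are bounded, so we may assume that $u_j\to\bar u$. This limit is a multiplier at $x$. By upper semicontinuity and convexity, every limit point of the integrals lies in $\partial(f+\bar u'c)(x)$. □

**Proposition 6.** *Suppose that (2) holds at all points of $(K\cap\mathcal N)\setminus\mathcal F$. There is $\varepsilon^*>0$, independent of the choices in (3), such that at these points*
$$
\operatorname{dist}(0,\partial W(x;\varepsilon))\ge r(x)\qquad\text{for all }\varepsilon\le\varepsilon^*.
$$

*Proof.* Recall that $N_0\ge\varepsilon^{-3}$. For small $\varepsilon$, Lemma 2(i) shows that $s=\tilde r$ near $x$, and that $t_j/8\le s(x)\le3t_j$ whenever $x\in\mathcal B_j$. We also have
$$
\partial W(x;\varepsilon)\subseteq\partial\tilde f(x)+\frac{\alpha}{\varepsilon(\alpha-\Psi(x))^2}\,\partial\Psi(x). \tag{9}
$$

Suppose first that $s(x)\ge t_0/8$ or that $x$ lies in some $\mathcal B_j$. By Lemma 2, the elements of $\partial s(x)$ are within $C/N_0$ of $G_\gamma(x)$ when $\varepsilon$ is small. By (2) and Lemma 3(iii), those of $\partial\Psi(x)$ then have norm at least $\gamma/4$. The vectors in (9) therefore have norm at least $\gamma/(4\alpha\varepsilon)-C$. This exceeds $\alpha$ for small $\varepsilon$.

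In the remaining case, $t=r(x)$ lies in $[t_{i+1},t_i]$ for some $i\ge1$, and $t_i/4\le S_ir(x)\le2t_i$. By (9) and Lemmas 2(iii) and 3(ii), every element of $\partial W(x;\varepsilon)$ is within $C/(\varepsilon N_i)=C\varepsilon\sigma_i$ of a vector
$$
\nabla S^t(f+\tau r)(x),\qquad 0\le\tau\le8/(\alpha\varepsilon).
$$
Since $x\notin\mathcal B_i$, this vector has norm greater than $\sigma_i$. For small $\varepsilon$, the required distance is thus at least $\sigma_i/2\ge1/N_i\ge t_i\ge r(x)$. □

We can now prove the first main result.

**Theorem 7.** *Suppose that A1 and A3 hold. There is $\varepsilon^*>0$, depending on $f$ only through its Lipschitz constant, with the following property. For every $\varepsilon\le\varepsilon^*$ and every choice in (3), the function $W(\cdot;\varepsilon)$ is exact and its stationary points are $2\sigma_\infty$-KKT points. The parameters can be chosen to give either of the following:*

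(i) *For any budget $\omega$, every stationary point is a KKT point, and $W(x;\varepsilon)$ requires at most $\omega(r(x))$ evaluations at infeasible points and one at feasible points.*

(ii) *For any $\sigma\in(0,1]$, every stationary point is a $\sigma$-KKT point, and each value requires at most $(2C_0/(\varepsilon^3\sigma))^{3n+1}$ evaluations.*

*Proof.* Take $K=\overline{\mathcal N}$. By compactness, (2) holds on $K\setminus\mathcal F$ with a single $\gamma$. Propositions 5 and 6 give the assertion on stationary points.

Property (P1) holds because $\mathcal N$ is bounded and $W\to\infty$ as $r\uparrow\alpha$. In particular, $W$ attains its minimum. All its local minimizers are stationary, hence feasible, and $W=f$ on $\mathcal F$. This proves (P3) and one inclusion in (P2).

For the other inclusion, let $\bar x$ minimize $f$ on $\mathcal F\cap(\bar x+\delta B)$, with $\delta\le1$. Let $L$ be the Lipschitz constant of $f$, and put
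$$
f_1(x)=\max\{f(x),\ f(\bar x)-L(\delta-\|x-\bar x\|)_+\}.
$$
Then $f_1$ has Lipschitz constant $L$, equals $f$ on $\bar x+(\delta/2)B$, and attains its minimum over $\mathcal F$ at $\bar x$. By (P3), the point $\bar x$ minimizes the barrier function built from $f_1$. By Proposition 4, that function coincides with $W$ near $\bar x$.

For (i), take $N_0=\lceil\varepsilon^{-3}\rceil$, and take $t_0$ so small that $\omega(t_0)\ge(C_0N_0)^{3n+1}$. Set $N_{j+1}=N_j+1$ whenever $(C_0(N_j+1))^{3n+1}\le\omega(t_{j+1})$, and $N_{j+1}=N_j$ otherwise. Then $N_j\to\infty$, and Proposition 4 gives the bound. For (ii), take $N_j=\lceil1/(\varepsilon^3\sigma)\rceil$ for all $j$. □

## 5. Exactness with One Auxiliary Variable

Assumption A3 was needed to exclude stationary points of the models of $r$. An auxiliary variable $w$ lets us tolerate such points, and then A2 is enough.

**Theorem 8.** *Suppose that A1 and A2 hold, and let $\omega$ be a budget. For all sufficiently small $\varepsilon$, the function $V$ defined in (10) is locally Lipschitz on $\mathcal N\times\mathbb R$ and has the following properties:*

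(i) *Its level sets are compact, and $V(x,0)=f(x)$ on $\mathcal F$.*

(ii) *Every stationary point has the form $(x,0)$, where $x$ is a KKT point.*

(iii) *Its local (global) minimizers are precisely the points $(x,0)$ for which $x$ is a local (global) solution of (P).*

(iv) *The value $V(x,w)$ requires one evaluation if $w\le0$, and at most $\omega(w)$ if $w>0$. These are made within $C\sqrt{w_+}$ of $x$.*

*Proof.* Choose the parameters as in Theorem 7(i), so that $N_j\to\infty$. Let $\eta(w)$ interpolate linearly the values $\eta(t_j)=t_j/\sqrt{N_j}$, vanish for $w\le0$, and be constant for $w\ge t_0$. Put
$$
P_w=f+\varepsilon^{-1}\sqrt{r^2+\eta(w)^2},\qquad Q(x,w)=S^wP_w(x).
$$
The Lipschitz constant of $\eta$ is at most $2/\sqrt{N_0}\le2\varepsilon^{3/2}$. By Lemma 2, $Q$ is Lipschitz, and for small $\varepsilon$ its Lipschitz constant with respect to $w$ is at most $1/4$.

Use (4) on $\mathbb R^{n+1}$, with $s(x,w)=w_+$ and
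$$
\mathcal B_j=\big\{(y,w):\ t_{j+1}\le w\le t_j,\ \text{and}\ \|\nabla_xQ(y,w)\|\le\sigma_j\ \text{or}\ S_jr(y)\ge\alpha/4\big\}.
$$
Define
$$
V(x,w)=Q(x,w)-w+2\Psi(x,w)+\frac{(2r(x)-\alpha)_+}{\alpha-r(x)}. \tag{10}
$$
The function $Q$ is bounded on $\mathcal N\times\mathbb R$, and $-w+2\Psi=|w|$ for $w\notin[0,t_0]$. This gives (i). The count in Proposition 4, with $w$ in place of $r(x)$, gives (iv).

To prove (ii), let $(x,w)$ be stationary. The case $w<0$ is impossible, since there $\partial V/\partial w=-1$.

Suppose that $w>0$. If $w\ge t_0/8$, or if $(x,w)$ lies in some $\mathcal B_j$, then Lemma 3(iii) applies. It shows that the last component of every generalized gradient of $V$ is at least $3/4-2/N_0>0$.

Otherwise, let $w\in[t_{i+1},t_i]$. Since $(x,w)\notin\mathcal B_i$, we have $r(x)<\alpha/2$ and $\|\nabla_xQ(x,w)\|>\sigma_i\ge16/N_i$. The last term of (10) vanishes nearby. By Lemma 3(ii), the term $2\Psi$ contributes at most $8/N_i$ to the $x$-component. Neither case is compatible with stationarity, so $w=0$.

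Suppose next that $x$ is infeasible. Since $N_j\to\infty$, Lemmas 2(ii) and 3(ii) show that the $x$-gradients of $V$, as the point tends to $(x,0)$, accumulate only in the convex set
$$
\partial f(x)+[1/\varepsilon,\infty)\,\partial r(x).
$$
By A1 and A2, $\operatorname{dist}(0,\partial r)$ has a positive lower bound on $\mathcal N\setminus\mathcal F$. For small $\varepsilon$ this set therefore excludes zero. Hence $x$ is feasible.

If $\Psi$ vanished near $(x,0)$, the last component of every generalized gradient would be at most $-3/4$. By Lemma 3(i), there are thus points $(y_j,w_j)\in\mathcal B_j$ tending to $(x,0)$. Since $S_jr(y_j)\to0$, we get $\nabla_xQ(y_j,w_j)\to0$.

Almost everywhere, $\nabla P_{w_j}(z)=\nabla(f+u'c)(z)$ for
$$
u=\varepsilon^{-1}(g_+(z),h(z))\big/\sqrt{r(z)^2+\eta(w_j)^2}.
$$
This vector has norm at most $1/\varepsilon$, and it varies by at most $C/(\varepsilon\sqrt{N_j})$ on $y_j+(t_j/N_j)B$. The limiting argument of Proposition 5 now shows that $x$ is a KKT point.

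Finally, (iii) follows from (i), (ii), and (iv) exactly as in Theorem 7, with the same function $f_1$. □

## 6. Lower Bounds on the Number of Evaluations

Fix the constraints
$$
g(x)=\|x\|^2-1\le0,\qquad h(x)=x_n-|x_1|=0. \tag{11}
$$
Every $b\in\partial h(x)$ is nonzero and satisfies $b'x=h(x)$. Taking inner products with $x$ shows that there are no FJ points and no infeasible stationary points. Thus A1–A3 hold.

**Definition 2.** A *$k$-point scheme* assigns to each Lipschitz objective $f$ and each $\varepsilon>0$ a locally Lipschitz function $\Phi_f(\cdot;\varepsilon)$ on $\mathcal N$, in such a way that:

(S1) $\Phi_f(x;\varepsilon)$ is determined by $x$, $\varepsilon$, and the values of $f$ at $k$ sample points, each determined by $x$, $\varepsilon$, and the preceding values;

(S2) $\Phi_f=f$ on $\mathcal F$;

(S3) if $f$ is 2-Lipschitz, then $\Phi_f(\cdot;\varepsilon)\ge\min_{\mathcal F}f$ for all sufficiently small $\varepsilon$.

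Given (S2), condition (S3) follows from (P3). Its threshold may depend on $f$. The scheme may use full knowledge of the constraints, and its sample points may lie anywhere and depend discontinuously on the data.

Write vectors as $v=(v_1,\bar v,v_n)$, with $\bar v\in\mathbb R^{n-2}$. For $\xi,\zeta$ in the unit ball of $\mathbb R^{n-2}$, put
$$
Tv=\bar v-v_1\xi-v_n\zeta,\qquad\text{so that }\|T\|\le\sqrt3 .
$$
Let $\Pi(\tau)$ be the set of the four points $(\pm\tau,0,\tau\pm\tau^2)$, with independent signs.

**Lemma 9.** *Let $\delta,M>0$ and $f^0=-2\delta|h|$. Let $X\subseteq\mathbb R^n$ be nonempty, and let $\mathcal T\subset(0,1)$ accumulate at zero. Suppose that*
$$
M\|Tv\|\ge4\delta\|v\|\qquad\text{for all }v\in\operatorname{span}\{y-p,\ \hat y-\hat p\}, \tag{12}
$$
*whenever $y,\hat y\in X$, $\tau\in\mathcal T$, and $p,\hat p\in\Pi(\tau)$. Define*
$$
f(x)=\sup_{y\in X}\big\{f^0(y)+\delta(y_1-x_1)-M\|T(y-x)\|\big\}.
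$$
*Then:*

(i) *$f=f^0$ on $X$, and $f$ has Lipschitz constant $\delta+\sqrt3M$.*

(ii) *$\operatorname{dist}(0,\partial f(0)+\mu\,\partial h(0))\ge\delta/3$ for every $\mu\in\mathbb R$.*

(iii) *Let $d_n\ne\pm d_1$. For every sufficiently small $\tau\in\mathcal T$ there are $p\in\Pi(\tau)$ and $t>0$, with $t=O(\tau^2)$, such that $p-td\in\mathcal F$ and $f(p-td)\le0$.*

*Proof.* The function $f^0(y)+\delta y_1$ has Lipschitz constant $(2\sqrt2+1)\delta<4\delta$. Hence (12), with $p=\hat p$ and $v=y-\hat y$, gives $f=f^0$ on $X$. Part (i) follows.

The vectors $d^\pm=(1,\xi\pm\zeta,\pm1)$ lie in the kernel of $T$ and have norm less than $3$. Thus $a'd^\pm=-\delta$ for $a\in\partial f(0)$, whereas $b'd^+\ge0\ge b'd^-$ for $b\in\partial h(0)$. Testing $a+\mu b$ against $d^+$ if $\mu\le0$, and against $d^-$ otherwise, proves (ii).

For (iii), put $t=\tau^2/|d_n-d_1|$ and $\hat t=\tau^2/|d_n+d_1|$. For small $\tau$ we can choose $p,\hat p\in\Pi(\tau)$, with $p_1=\tau$ and $\hat p_1=-\tau$, so that
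$$
x=p-td,\qquad \hat x=\hat p-\hat td
$$
are feasible, $x_1\ge\tau/2$, and $\hat x_1\le-\tau/2$.

Suppose that $f(x)$ and $f(\hat x)$ are both positive. Then there is $y\in X$ such that $v=y-x$ satisfies
$$
M\|Tv\|+2\delta|h(y)|<\delta v_1. \tag{13}
$$
The same inequality holds for some $\hat y\in X$ and $\hat v=\hat y-\hat x$. In particular, $v_1>0$, $\hat v_1>0$, and $y_1>0$.

If $\hat y_1>0$, then $\|\hat v\|\ge\tau/2$. Since $\hat y-\hat p=\hat v+O(\tau^2)$, inequality (13) would then contradict (12) for small $\tau$. Hence $\hat y_1\le0$.

It follows that $h(y)=v_n-v_1$ and $h(\hat y)=\hat v_n+\hat v_1$. By (13), $v_n>v_1/2$ and $\hat v_n<-\hat v_1/2$. Now put
$$
z=\frac vt-\frac{\hat v}{\hat t}=\frac{y-p}{t}-\frac{\hat y-\hat p}{\hat t},\qquad A=\frac{v_1}t+\frac{\hat v_1}{\hat t}.
$$
Then $z_n>A/2$ and $M\|Tz\|<\delta A<2\delta\|z\|$, which contradicts (12). □

**Theorem 10.** *Consider any $k$-point scheme for (11).*

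(i) *If $n\ge4$, there is a 2-Lipschitz objective $f$ such that the origin is stationary for $\Phi_f(\cdot;\varepsilon)$ along a sequence $\varepsilon\downarrow0$, while*
$$
\operatorname{dist}(0,\partial f(0)+\mu\,\partial h(0))\ge c_0k^{-2/(n-3)}\qquad\text{for all }\mu\in\mathbb R .
$$
*Here $c_0>0$ is an absolute constant.*

(ii) *Suppose that $n\ge9$ and that the sample points are semialgebraic functions of $x$, $\varepsilon$, and the preceding values. Then there is a semialgebraic Lipschitz objective for which the origin is stationary for all small $\varepsilon$, while the distance in (i) is at least $1/6$.*

*Proof.* We first explain how Lemma 9 is used. Let $\varepsilon$ be below the threshold in (S3) for $f^0$. Suppose that, for all small $\tau\in\mathcal T$, the set $X$ contains the sample points used to compute $\Phi_{f^0}(\cdot;\varepsilon)$ on $\Pi(\tau)$. Since $f=f^0$ on $X$, conditions (S1) and (S3) give
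$$
\Phi_f(p;\varepsilon)=\Phi_{f^0}(p;\varepsilon)\ge0,\qquad p\in\Pi(\tau).
$$
By (S2) and Lemma 9(iii), $\Phi_f(p-td;\varepsilon)\le0$ for suitable $p\to0$ and $t\downarrow0$. Thus $\Phi_f^\circ(0;d)\ge0$ on a dense set of directions, and the origin is stationary. It remains to arrange (12).

(i) Take $M=1$ and $\delta=3c_0k^{-2/(n-3)}$, where $c_0\le1/60$ will be fixed below. Choose $\varepsilon_i\downarrow0$ below the threshold for $f^0$, and $\tau_j\downarrow0$ with $\Pi(\tau_j)\subset\mathcal N$. For $i<j$, let $Y_{ij}$ be the ordered list of the $4k$ sample points used for $\Phi_{f^0}(\cdot;\varepsilon_i)$ on $\Pi(\tau_j)$.

A set of five indices determines ten such lists and twenty points of the sets $\Pi(\tau_j)$. These give an ordered list of at most $c_1k^2$ spans as in (12), where $c_1=40^2\cdot20^2$. Enlarge each span to a two-dimensional plane.

Partition the set of all planes into finitely many cells, so that the unit circles of planes in one cell are within Hausdorff distance $\delta$. Color each five-element set of indices by its list of cells. Ramsey's theorem states that any finite coloring of the five-element subsets of $\mathbb N$ is constant on those of some infinite set $H$. Put
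$$
X=\bigcup\{Y_{ij}:i,j\in H,\ i<j\},\qquad \mathcal T=\{\tau_j:j\in H\}.
$$

Each span in (12) involves at most five indices. Hence all its unit vectors lie within $\delta$ of one of $c_1k^2$ fixed circles. They therefore lie within $2\delta$ of a fixed set $E$ of at most $4c_1k^2/\delta$ unit vectors. Since $\|T\|\le\sqrt3$, condition (12) holds if $\|Tv\|\ge8\delta$ on $E$.

Choose $\xi$ and $\zeta$ independently and uniformly in the unit ball, and let $v\in E$. If $|v_1|,|v_n|\le1/4$, then $\|Tv\|>2/5\ge8\delta$. Otherwise, conditioning on one of $\xi,\zeta$ gives
$$
\Pr(\|Tv\|<8\delta)\le(32\delta)^{n-2}.
$$
The probability of failure on $E$ is therefore at most
$$
128c_1k^2(32\delta)^{n-3}=128c_1(96c_0)^{n-3}.
$$
This is less than one for a sufficiently small absolute $c_0$. Finally, $\delta+\sqrt3\le2$.

(ii) Take $\delta=1/2$ and $\mathcal T=(0,\tau_0)$, with $\tau_0$ small. Let $X$ consist of all sample points used for $f^0$ on $\Pi(\tau)$, for $\tau\in\mathcal T$ and $\varepsilon$ below the threshold. This is a semialgebraic set of dimension at most two. We use the standard facts that semialgebraic images and closures do not increase dimension [2, Section 2.8].

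The unit vectors of the spans in (12) form a semialgebraic set whose closure $U$ has dimension at most $2+2+1+1=6$. For a fixed unit vector $v$, the pairs $(\xi,\zeta)$ with $Tv=0$ form an empty set or an affine space of dimension $n-2$. Since $6+(n-2)<2(n-2)$, some admissible pair satisfies $Tv\ne0$ on all of $U$.

By compactness of $U$, condition (12) holds for large $M$. The function $f$ of Lemma 9 is then semialgebraic. □

**Remark 1.** Eliminating $x_n$ through $R(x)=(x_1,\bar x,|x_1|)$ leads to the function
$$
f(R(x))+\varepsilon^{-1}(\|R(x)\|-1)_++h(x)^2 .
$$
This is a one-point scheme. So it too has false stationary points for some objectives.

Let $k_n(\sigma)$ be the least $k$ for which some $k$-point scheme has only $\sigma$-KKT points as stationary points, for every 2-Lipschitz objective and all small $\varepsilon$.

**Corollary 11.** *Let $n\ge4$. Then $k_n(0)=\infty$, and for $0<\sigma\le1$,*
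$$
(c_0/\sigma)^{(n-3)/2}\ \le\ k_n(\sigma)\ \le\ (C_{n,\alpha}/\sigma)^{3n+1}.
$$

*Proof.* The lower bounds follow from Theorem 10(i). For the upper bound, use Theorem 7(ii) with the penalty parameter frozen at its threshold for 2-Lipschitz objectives. □

We finally allow auxiliary variables. Let $\mathcal C$ be the class of programs in $\mathbb R^2$ such that $g=\|x\|^2-1$, $f$ is 2-Lipschitz, $h-x_2$ is $\frac14$-Lipschitz, and $f(0)=h(0)=0$.

These programs satisfy A1–A3. Indeed, if $x\ne0$ is a multiple of some $b\in\partial h(x)$, then $h(x)$ has the sign of that multiple. This excludes FJ points and infeasible stationary points.

**Theorem 12.** *To each program in $\mathcal C$ and each $\varepsilon>0$, assign a locally Lipschitz function $\Phi(z;\varepsilon)$ of $z=(x,w)$, defined on a fixed neighborhood of $0\in\mathbb R^2\times\mathbb R^q$. Suppose that:*

(a) *each value is determined by at most $k$ evaluations, chosen as in (S1);*

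(b) *$\Phi(0;\varepsilon)=0$, and $\Phi(\cdot;\varepsilon)$ is bounded below by the optimal value of the program for all small $\varepsilon$;*

(c) *for each $\varepsilon$, the sample points tend to $0$ as $z\to0$, uniformly over $\mathcal C$.*

*Then some program in $\mathcal C$ with a linear objective has the following property: $x=0$ is not a KKT point, but $z=0$ is stationary for $\Phi(\cdot;\varepsilon)$ for every small rational $\varepsilon$.*

*Proof.* Put $\delta_l=\frac14(128k)^{-l}$ and $f(x)=-\delta_kx_1$. For a $\frac1{16}$-Lipschitz function $\beta$ supported in $[-1,1]$, let
$$
h_\beta(x)=x_2+x_1\beta(x_2/x_1)\ \text{ if }x_1>0,\qquad h_\beta(x)=x_2\ \text{ otherwise}.
$$

Fix $z$ and $\varepsilon$. We claim that $\beta$ can be chosen so that every sample point $y$ used for $(f,h_\beta)$ satisfies
$$
|h_\beta(y)|\ge\delta_ky_1. \tag{14}
$$
Start with $\beta=0$, and suppose that the first $l-1$ samples satisfy $|h_\beta(y)|\ge\delta_{l-1}y_1$. If the next sample has $|h_\beta(y)|<\delta_ly_1$, add to $\beta$ a tent function centered at $y_2/y_1$, with half-width $\delta_{l-1}/4$ and height $2\delta_l$. Its slope is $1/(16k)$.

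On the support of the tent, the old function satisfies $|\theta+\beta(\theta)|<\delta_{l-1}$. Hence the support lies in $[-1,1]$ and the earlier answers are unchanged. The $l$th sample is therefore unchanged, and it now satisfies $|h_\beta(y)|\ge\delta_ly_1$. This proves the claim by induction.

Enumerate the pairs $(d_j,\varepsilon_j)$ of a rational direction and a positive rational parameter, repeating each pair infinitely often. Successively choose $\tau_j\downarrow0$, and apply the claim at $(\tau_jd_j,\varepsilon_j)$ to obtain $\beta_j$. By (c), we can arrange that the positive first coordinates of the samples at stage $j$ lie in intervals $[a_j,b_j]$, with $a_j>0$ and $b_{j+1}<a_j/9$.

Take cutoffs $\chi_j:(0,\infty)\to[0,1]$ that equal one on $[a_j,b_j]$, are supported in $[a_j/3,3b_j]$, and satisfy $|t\,d\chi_j/dt|\le1$. Extend them by zero, and put
$$
h(x)=x_2+\sum_j\chi_j(x_1)\,(h_{\beta_j}(x)-x_2).
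$$
The summands have disjoint supports and gradients of norm at most $1/4$. So this program belongs to $\mathcal C$.

At stage $j$ the scheme receives the same answers from $h$ as from $h_{\beta_j}$. By (14), it also receives the same answers from $f$ as from $f^0=\max\{f,-|h|\}$. The program $(f^0,h)$ belongs to $\mathcal C$ and has optimal value zero. Hence
$$
\Phi(\tau_jd_j;\varepsilon_j)\ge0=\Phi(0;\varepsilon_j)
$$
whenever $\varepsilon_j$ is below the threshold of that one program. This proves stationarity.

On the other hand, $\nabla f$ is nonzero and horizontal, and every element of $\partial h(0)$ has a positive second component. So the origin is not a KKT point. □

## 7. A Globally Convergent Algorithm Model

We now adapt Algorithm Model I of [4]. For each $\varepsilon$, choose the parameters in (3) with $N_j\to\infty$.

Let $\mathcal U$ be any unconstrained method with the following properties for fixed $\varepsilon$. Its iterates stay in $\mathcal N$, they do not increase $W(\cdot;\varepsilon)$, and their limit points in $\mathcal N$ are stationary. If $\mathcal U$ stops at a stationary point, we let it repeat that point. As in [4], the test below is conceptual.

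**Algorithm Model.**

*Data.* $x_0\in\mathcal N$, $\varepsilon_0\in(0,1/4]$. Set $l=0$.

*Step 1.* If $r(x_l)>0$ and some $y\in\mathcal N$ satisfies
$$
\max\big\{\|y-x_l\|,\ \operatorname{dist}(0,\partial W(y;\varepsilon_l))\big\}\le\varepsilon_lr(x_l),
$$
go to Step 3.

*Step 2.* Obtain $x_{l+1}$ by one step of $\mathcal U$. Set $\varepsilon_{l+1}=\varepsilon_l$, increase $l$, and return to Step 1.

*Step 3.* Set $x_{l+1}=x_l$ and $\varepsilon_{l+1}=\varepsilon_l/2$. Increase $l$ and return to Step 1.

**Theorem 13.** *Let $f$, $g$, and $h$ be locally Lipschitz.*

(i) *If $\varepsilon_l$ is eventually constant, every limit point of $\{x_l\}$ is a KKT point.*

(ii) *Otherwise, every limit point of the subsequence at which Step 3 is performed violates UCQ. It is therefore an FJ point or an infeasible stationary point.*

(iii) *Under A1 and A3, case (i) occurs and a limit point exists.*

*Proof.* (i) Since $W$ is eventually nonincreasing, every limit point $\bar x$ lies in $\mathcal N$, and hence is stationary. If $\bar x$ were infeasible, the test in Step 1 would be passed infinitely often with $y=\bar x$. So $\bar x$ is feasible, and Proposition 5 applies.

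(ii) Suppose that UCQ holds at such a limit point $\bar x$. Along the corresponding subsequence, the points $y$ found in Step 1 tend to $\bar x$ and eventually satisfy $r(y)\ge r(x_l)/2$. Apply Proposition 6 on a small ball around $\bar x$. For large $l$ it gives
$$
\operatorname{dist}(0,\partial W(y;\varepsilon_l))\ge r(x_l)/2>\varepsilon_lr(x_l),
$$
a contradiction. The second assertion follows from Proposition 1.

(iii) By A1, the iterates lie in the compact set $\overline{\mathcal N}$. Assumption A3 then excludes case (ii). □
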